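# Thompson Sampling is Differentially Private without Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou, Avella Medina and Cummings proved that Thompson Sampling with Gaussian priors is differentially private, using the composition and duality theorems of Gaussian differential privacy. We first give a direct proof of their theorem with the same parameters. One explicit formula simulates the whole run from a vector of independent Gaussians drawn in advance, and one integral then gives the guarantee. The proof also covers their variant with $b$ pre-pulls per arm and variance multiplier $c$. We then give a short proof of their regret bounds for this variant, in which a single estimate handles every arm and every sample size. This proof needs no gap-dependent condition on the horizon, and it lowers the factor $c$ in the problem-independent bound to $\sqrt c$.

## 1 Introduction

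Thompson Sampling [T33] chooses among the arms of a bandit by drawing one value from each arm's posterior and playing the largest. With Gaussian priors, each draw is an empirical mean plus Gaussian noise. Ou, Avella Medina and Cummings [OAC24] showed that this noise already makes the sequence of pulled arms differentially private (DP). Their proof bounds the cost of one round in the language of trade-off functions. It then invokes two general theorems of Dong, Roth and Su [DRS22]: adaptive composition for Gaussian differential privacy (GDP), and the duality between GDP and $(\epsilon,\delta)$-DP.

In this work, we first prove their main theorem [OAC24, Theorem 3] from the definition of DP, importing no privacy theorem. The idea is to look at reward sums instead of means. On this scale a reward always enters with coefficient $1$, and the noise that hides it always has variance at least $2$. Neither fact depends on the history. We can therefore set aside that much noise for each round before the run begins, and everything adaptive becomes post-processing.

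Next, we turn to the modified algorithm of [OAC24]. Its privacy guarantee (their Theorem 4) follows from the same two lemmas. Its regret bound (their Theorem 5) has the longest proof in that paper. That proof splits the pulls of an arm into three classes, each with its own lemma. The hardest lemma uses a geometric waiting time, two ranges of sample sizes, and a numerically evaluated sum of about $e^{11}$ terms. We replace the three lemmas by one, which follows from the Cauchy–Schwarz inequality and Hoeffding's lemma.

### 1.1 Related Work

The privacy of unmodified Thompson Sampling was considered earlier by Tossou and Dimitrakakis [TD18], who stated a guarantee with $\epsilon=O(\log^2T)$ and sketched a proof by advanced composition. We do not use that statement. Hu et al. [HHZLH25] obtain better privacy than [OAC24] by changing the algorithm, and Maciazek [M26] studies Gaussian process posterior sampling.

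Proving privacy by simulating a mechanism from a canonical pair of distributions is an established method [KOV15, DRS22]. The argument closest to ours is that of Smith and Thakurta [ST22]. They reduce two neighboring databases to one bit, and simulate any fully adaptive Gaussian interaction through an online Cholesky factorization. Our Lemma 1 is an instance of the same principle. Here a fixed lower bound on the noise lets us write the simulator in one line. Our Lemma 2 is the known privacy curve of the Gaussian mechanism [BW18], and we include its proof.

For regret, the comparison between pulls of a suboptimal arm and pulls of the best arm is due to Agrawal and Goyal [AG17]. We use its one-threshold form [LS20, Theorem 36.2], which we also prove. Our contribution is the estimate of the resulting terms. Hu et al. [HHZLH24] sharpen the constants of [AG17] for a version with one initial pull per arm, and still treat small and large sample sizes separately. Jin et al. [JXXA22] obtain asymptotically optimal bounds for Gaussian rewards through a finer decomposition. Mazumdar et al. [MPMBJ20] control the reciprocal probability of an optimistic sample by an exponential moment of a squared error, as we do. Our change of measure is the order-two probability preservation inequality for Rényi divergence [M17].

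## 2 Model and Preliminaries

There are $N\ge2$ arms and $T$ pulls. Arm $i$ yields independent rewards from a fixed distribution on $[0,1]$ with mean $\mu_i$. We label the arms so that $\mu_1$ is a largest mean, and put $\Delta_i=\mu_1-\mu_i$. The expected regret is
$$\mathcal R(T)=\sum_{i=1}^N\Delta_i\,\mathbb E[\text{number of pulls of arm } i].$$
Logarithms are natural, and $\Phi$ is the standard normal distribution function.

### 2.1 Thompson Sampling

Fix an integer $b\ge0$ and a real $c\ge1$, and suppose that $H=T-bN\ge1$.

> **Algorithm $\mathrm{TS}(b,c)$.** Pull each arm $b$ times, in a fixed order. Then, in each round $t=1,\dots,H$:
>
> 1. Let $n_{i,t}$ and $S_{i,t}$ be the number and the sum of the rewards received from arm $i$ before this round, including pre-pulls.
> 2. Independently for each $i$, draw $\theta_{i,t}\sim\mathcal N\Big(\dfrac{S_{i,t}}{n_{i,t}+1},\dfrac{c}{n_{i,t}+1}\Big)$.
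> 3. Pull $a_t=\arg\max_i\theta_{i,t}$.
>
> The output is the sequence of pulled arms.

Classical Thompson Sampling with Gaussian priors is $\mathrm{TS}(0,1)$. The general case is the modified algorithm of [OAC24]. Step 2 can be rewritten as
$$(n_{i,t}+1)\,\theta_{i,t}\sim\mathcal N\big(S_{i,t},\,c(n_{i,t}+1)\big).\tag{1}$$

### 2.2 Differential Privacy

For the privacy analysis, the input is an arbitrary stream $R\in[0,1]^T$ whose $s$-th entry is the reward of the $s$-th pull. Two streams are *neighbors* if they differ in one entry.

**Definition 1** ([DMNS06]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $R^0,R^1$ and every set $A$ of outputs,
$$\Pr[\mathcal M(R^1)\in A]\le e^\epsilon\Pr[\mathcal M(R^0)\in A]+\delta.$$

All our guarantees are expressed through the function
$$\delta_\eta(\epsilon)=\Phi\Big(-\frac\epsilon\eta+\frac\eta2\Big)-e^\epsilon\,\Phi\Big(-\frac\epsilon\eta-\frac\eta2\Big),\qquad\eta>0.$$

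## 3 Thompson Sampling is DP

In this section we prove the main theorem. Informally, it says that telling two neighboring streams apart from the pulled arms is at least as hard as telling $\mathcal N(0,2)$ from $\mathcal N(1,2)$ with $T$ independent samples. Lemma 1 makes this reduction, and Lemma 2 solves the testing problem.

Given $\sigma^2>0$ and $\beta\in\{0,1\}$, let $p_\beta$ be the joint density of $H$ independent $\mathcal N(\beta,\sigma^2)$ variables $Y=(Y_1,\dots,Y_H)$.

**Lemma 1.** *Let $R^0,R^1$ be neighbors, and let $\sigma^2\le c(\max\{b,1\}+1)$. There is a randomized map $F$, not depending on $\beta$, such that if $Y\sim p_\beta$, then $F(Y)$ is distributed as the output of $\mathrm{TS}(b,c)$ on $R^\beta$.*

*Proof.* The map $F$ outputs the pre-pulls and then produces one arm per round. At round $t$, the arms already output determine each count $n_i$, as well as the sums $S_i^0$ and $S_i^1$ that arm $i$ would hold under the two streams. Put $D_i=S_i^1-S_i^0$.

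Only the arm pulled at the entry where the streams differ can have $D_i\ne0$, and only after that pull. This arm has $|D_i|\le1$ and $n_i\ge\max\{b,1\}$. Hence $\sigma^2D_i^2\le c(n_i+1)$ for every $i$. Using fresh independent noise, $F$ can therefore set
$$(n_i+1)\,\theta_i=S_i^0+D_iY_t+\mathcal N\big(0,\;c(n_i+1)-\sigma^2D_i^2\big)\tag{2}$$
and output $\arg\max_i\theta_i$.

The variable $Y_t$ is independent of the earlier rounds and enters at most one coordinate of (2). So, given the earlier rounds, the coordinates are independent Gaussians with means $S_i^0+\beta D_i=S_i^\beta$ and variances $c(n_i+1)$. This is the sampling rule (1) on the stream $R^\beta$. ∎

**Lemma 2.** *Let $\eta=\sqrt H/\sigma$. For every measurable $f:\mathbb R^H\to[0,1]$ and every $\epsilon\ge0$,*
$$\int fp_1-e^\epsilon\int fp_0\le\delta_\eta(\epsilon).$$

*Proof.* The log-likelihood ratio $L=\log(p_1/p_0)=\sigma^{-2}\sum_t(Y_t-\frac12)$ has law $\mathcal N(\eta^2/2,\eta^2)$ under $p_1$ and law $\mathcal N(-\eta^2/2,\eta^2)$ under $p_0$. The function $p_1-e^\epsilon p_0$ is positive exactly where $L>\epsilon$. Thus
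$$\int f\,(p_1-e^\epsilon p_0)\le\Pr_{p_1}[L>\epsilon]-e^\epsilon\Pr_{p_0}[L>\epsilon]=\delta_\eta(\epsilon).\qquad∎$$

**Theorem 1** ([OAC24, Theorem 3]). *Over $T$ rounds, Thompson Sampling with Gaussian priors is $(\epsilon,\delta_\eta(\epsilon))$-DP for every $\epsilon\ge0$, with $\eta=\sqrt{T/2}$.*

*Proof.* Here $b=0$, $c=1$ and $H=T$. Take $F$ from Lemma 1 with $\sigma^2=2$, and apply Lemma 2 to $f(y)=\Pr[F(y)\in A]$. ∎

**Remark 1.** The GDP form of the result also follows. By Lemma 1, a test between the two output laws is a randomized test between $p_0$ and $p_1$. By the Neyman–Pearson lemma, the best such tests threshold $L/\eta+\eta/2$, whose two laws are $\mathcal N(0,1)$ and $\mathcal N(\eta,1)$. This comparison is the definition of $\eta$-GDP.

**Remark 2.** The proof is unchanged if all the samples $\theta_{i,t}$ are published, since $F$ generates them too. It is also unchanged if each entry of the stream is a vector in $[0,1]^N$, of which the algorithm reads the pulled coordinate.

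## 4 The Privacy-Regret Trade-off

We now allow general $b$ and $c$. Raising either parameter increases the noise that Lemma 1 can set aside, at a cost in the regret bound.

### 4.1 Privacy Guarantees

**Theorem 2.** *$\mathrm{TS}(b,c)$ is $(\epsilon,\delta_\eta(\epsilon))$-DP for every $\epsilon\ge0$ and every*
$$\eta\ge\sqrt{\frac{T-bN}{c(\max\{b,1\}+1)}}.$$

*Proof.* The value $\sigma^2=H/\eta^2$ is allowed in Lemma 1. Apply Lemma 2 to $f(y)=\Pr[F(y)\in A]$. ∎

The choice $\eta=\sqrt{T/(c(b+1))}$ gives [OAC24, Theorem 4].

### 4.2 Regret Guarantees

**Theorem 3.** *For every $T>bN$, with $H=T-bN$, the regret of $\mathrm{TS}(b,c)$ satisfies*
$$\mathcal R(T)\le bN+\sum_{i:\Delta_i>0}\frac{16c}{\Delta_i}\Big(42+\log\Big(1+\frac{H\Delta_i^2}{16c}\Big)\Big)\qquad\text{(problem-dependent)}$$
*and*
$$\mathcal R(T)\le bN+256\sqrt{cNH\log N}\qquad\text{(problem-independent)}.$$

For $H\ge2$ each summand is $O(c\log H/\Delta_i)$. Since also $\sqrt c\le c$, Theorem 3 contains both bounds of [OAC24, Theorem 5], which assumes $H>4/\min_i\Delta_i^2$.

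The full proof is in Appendix A, and it runs as follows. Arm $i$ can be pulled only if its own sample is too high by $\Delta_i/2$, or the sample of arm 1 is too low by $\Delta_i/2$. A sample centered at the true mean would rarely make either error. Moving the center by $W$ standard deviations multiplies the bound on the odds of error by $e^{3W^2/2}$, and for bounded rewards this factor has bounded expectation. The same estimate therefore serves for both arms and for any number of observations.

## 5 Conclusion

The three guarantees of [OAC24] follow from two elementary properties of Gaussian noise. A Gaussian splits into independent parts, which reduces the privacy of an adaptive run to a non-adaptive test. A shifted Gaussian has a square-integrable likelihood ratio, which reduces the regret analysis to one moment bound. We have not optimized the regret constants, and we make no claim that the order $\sqrt T$ of the privacy parameter is best possible.

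## Appendix A. Omitted Regret Proofs

We give the main argument in Section A.1 and prove its one auxiliary lemma in Section A.2.

### A.1 Proof of Theorem 3

Draw in advance an infinite i.i.d. sequence of rewards for each arm, and let the $k$-th pull of the arm return the $k$-th term. The sampling distribution of an arm after $n$ rewards is then defined for every $n\ge0$, whether or not the run reaches that count.

**Lemma 3.** *Let $n\ge0$, let $X_1,\dots,X_n\in[0,1]$ be i.i.d. with mean $\mu\in[0,1]$, and put $\hat\mu=\frac1{n+1}\sum_kX_k$. Fix $d\ge0$ and a sign. Let $q$ be the probability, given the $X_k$, that $\theta\sim\mathcal N(\hat\mu,\frac c{n+1})$ satisfies $\pm(\theta-\mu)\ge d$. Then*
$$\mathbb E[q]\le\mathbb E\Big[\frac q{1-q}\Big]\le36\exp\Big(-\frac{(n+1)d^2}{4c}\Big).$$

Fix an arm $i$ with $\Delta_i>0$, and set $y=(\mu_1+\mu_i)/2$ and $\alpha=\Delta_i^2/(16c)$. Define two functions of the rewards:

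- $q_n$ is the probability that a sample of arm $i$ after $n$ rewards exceeds $y$.
- $\rho_n$ is the odds $\Pr[\theta\le y]/\Pr[\theta>y]$ for a sample $\theta$ of arm 1 after $n$ rewards.

By Lemma 3 with $d=\Delta_i/2$,
$$\mathbb E[q_n]\le36e^{-\alpha(n+1)},\qquad\mathbb E[\rho_n]\le36e^{-\alpha(n+1)}.\tag{3}$$

**One round.** Write $\Pr_t$ for probability given the history before round $t$. Let $B$ be the event that $\theta_{j,t}\le y$ for all $j\ne1$. The samples are conditionally independent, so
$$\Pr_t[B,\ \theta_{1,t}\le y]=\rho_{n_{1,t}}\Pr_t[B,\ \theta_{1,t}>y]\le\rho_{n_{1,t}}\Pr_t[a_t=1].$$
If $a_t=i$, then either $\theta_{i,t}>y$ or all samples are at most $y$. Hence
$$\Pr_t[a_t=i]\le q_{n_{i,t}}+\rho_{n_{1,t}}\Pr_t[a_t=1].$$
For any $\gamma\in(0,1]$ it follows that
$$\Pr_t[a_t=i]\le\gamma+\mathbf 1\{q_{n_{i,t}}>\gamma\}\Pr_t[a_t=i]+\rho_{n_{1,t}}\Pr_t[a_t=1],\tag{4}$$
since (4) is trivial when the indicator equals $1$.

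**Summing over rounds.** Let $K_i$ be the number of pulls of arm $i$ after the pre-pulls. The values $q_{n_{i,t}}$ and $\rho_{n_{1,t}}$ are determined by the history, and an arm is pulled at most once at each value of its count. Taking expectations in (4) and summing over $t$ therefore gives
$$\mathbb E[K_i]\le H\gamma+\sum_{n\ge0}\Pr[q_n>\gamma]+\sum_{n\ge0}\mathbb E[\rho_n].$$
By (3), Markov's inequality and comparison of decreasing sums with integrals,
$$\mathbb E[K_i]\le H\gamma+\int_0^\infty\min\Big\{1,\frac{36}\gamma e^{-\alpha x}\Big\}\,dx+\frac{36}\alpha=H\gamma+\frac{37+\log(36/\gamma)}\alpha.$$
Choose $\gamma=1/(1+\alpha H)$. Then $H\gamma\le1/\alpha$, and $\log36<4$, so
$$\Delta_i\,\mathbb E[K_i]\le g(\Delta_i),\qquad\text{where }\ g(\Delta)=\frac{16c}\Delta\Big(42+\log\Big(1+\frac{H\Delta^2}{16c}\Big)\Big).$$

**Summing over arms.** The pre-pulls cost at most $bN$, which proves the problem-dependent bound.

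The function $g$ is decreasing, because its logarithmic term has derivative less than $2/\Delta$. Let $\Delta_0=4\sqrt{cN\log N/H}$. After the pre-pulls, the arms with $\Delta_i\le\Delta_0$ together cost at most $H\Delta_0=4\sqrt{cNH\log N}$. The other arms cost at most
$$Ng(\Delta_0)=4\sqrt{\frac{cNH}{\log N}}\,\big(42+\log(1+N\log N)\big)\le252\sqrt{cNH\log N}.$$
The last step uses $1+N\log N\le N^2$ and $42\le61\log N$ for $N\ge2$. Adding these costs proves the problem-independent bound. ∎

### A.2 Proof of Lemma 3

We use two standard bounds. The first is $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$. The second is Hoeffding's lemma [H63]: if $X\in[0,1]$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.

Let $Z\sim\mathcal N(0,1)$ be independent of the rewards. For all real $x$ and $w$, the Cauchy–Schwarz inequality gives
$$\Phi(x+w)^2=\Big(\mathbb E\big[e^{-wZ-w^2/2}\,\mathbf 1\{Z\le x\}\big]\Big)^2\le e^{w^2}\,\Phi(x).\tag{5}$$
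Put $W=\pm(\hat\mu-\mu)\sqrt{(n+1)/c}$ and $u=d\sqrt{(n+1)/c}$, so that $q=\Phi(W-u)$ and $1-q=\Phi(u-W)$. Apply (5) with $w=W$, first at $x=-u$ and then at $x=u-W$:
$$q^2\le e^{W^2}\Phi(-u)\le e^{W^2-u^2/2},\qquad\frac14\le\Phi(u)^2\le e^{W^2}(1-q).$$
Consequently
$$\frac q{1-q}\le4\,e^{3W^2/2}\,e^{-u^2/4}.\tag{6}$$

It remains to bound $\mathbb E\,e^{3W^2/2}$. Let $U=n^{-1/2}\sum_k(X_k-\mu)$, with $U=0$ if $n=0$. By Cauchy–Schwarz and $c\ge1$,
$$W^2=\frac{(\sqrt n\,U-\mu)^2}{c(n+1)}\le U^2+\mu^2\le U^2+1.$$
Hoeffding's lemma and independence give $\mathbb E\,e^{\lambda U}\le e^{\lambda^2/8}$. The usual Gaussian linearization of a square (see [W19, Chapter 2]) now yields
$$\mathbb E\,e^{3U^2/2}=\mathbb E\,e^{\sqrt3\,ZU}\le\mathbb E\,e^{3Z^2/8}=2.$$
Thus $\mathbb E\,e^{3W^2/2}\le2e^{3/2}<9$. Taking expectations in (6) completes the proof. ∎
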